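# The Price of No Regret in Budgeted Crowdsourcing with Rising Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What can a pricing mechanism with no regret on i.i.d. workers guarantee if costs rise during the campaign? How much must it give up on i.i.d. workers to guarantee more? We study these questions in the budgeted procurement model of Singla and Krause, in the large-market limit. The budget $B$ tends to infinity, there are $nB$ workers of unit value with independent costs in $[1/n,1]$, and the benchmark is the best fixed price.

For every $n\ge4$, the best competitive ratio of a no-regret mechanism is exactly $n/(2\sqrt n-1)$, both under stochastically rising costs and against an oblivious adversary. A better ratio $r$ requires giving up a fraction of the utility on i.i.d. workers. Let $n=r^\gamma$ for a fixed non-integer $\gamma>2$, and let $r\to\infty$. Under rising costs the least such fraction follows a staircase, $(\lfloor\gamma\rfloor-1+o(1))/r$. Against an oblivious adversary it is $(\gamma-2+o(1))\ln r/r$. With no requirement on i.i.d. workers, the best ratio under rising costs is $(1+o(1))\ln n/\ln\ln n$. Posted prices attain all these bounds, while the lower bounds hold even for algorithms that see each worker's cost and pay only that cost.

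**Keywords:** Crowdsourcing, posted prices, regret minimization, competitive analysis, lower bounds

## 1. INTRODUCTION

A requester in an online labor market has a budget and wants as many tasks completed as possible, without knowing what workers will accept. Singla and Krause [16] treat this as a learning problem. Their mechanisms, BP-DGREEDY for bids and BP-UCB for posted prices, are designed to have vanishing average regret against the best fixed price when costs are i.i.d.

**Rising costs.** The same paper gives reasons to doubt the i.i.d. assumption. In its Mechanical Turk survey, the payments that workers ask for increase from one year to the next. Its experiments therefore include workers sorted by cost, and a cheap group followed by an expensive one. All the tested mechanisms do badly on the sorted synthetic input. The authors leave open the design of more robust mechanisms, including for an oblivious adversary.

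**The conflict.** A no-regret mechanism must be patient. If slightly cheaper workers arrive often enough to absorb the budget by the deadline, it has to wait for them. If costs then rise, it has missed its opportunity. We quantify this conflict, and so determine how far robustness can be added to the no-regret guarantee.

### 1.1 Our Results

Scale the largest cost to 1, and let $n=N/B$ be the number of workers per unit of budget. All results take $B\to\infty$ with $n$ fixed, and any limit in $n$ is taken afterwards. In this summary the smallest cost is $1/n$, which is the relation $N=B/c_{\min}$ used in the experiments of [16].

A mechanism has *loss* $\varepsilon$ if it earns a $1-\varepsilon$ fraction of the best fixed price's utility on i.i.d. workers. Loss 0 is the no-regret property. Each entry below is both an upper and a lower bound.

| Quantity | Rising costs | Oblivious adversary |
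|---|---|---|
| Best ratio with loss 0, for $n\ge4$ | $\dfrac{n}{2\sqrt n-1}$ | $\dfrac{n}{2\sqrt n-1}$ |
| Least loss with ratio $r\to\infty$, for $n=r^\gamma$ and fixed non-integer $\gamma>2$ | $\dfrac{\lfloor\gamma\rfloor-1+o(1)}{r}$ | $\dfrac{(\gamma-2+o(1))\ln r}{r}$ |
| Best ratio with fixed loss $\varepsilon\in(0,1]$, as $n\to\infty$ | $\dfrac{(1+o(1))\ln n}{\varepsilon\ln\ln n}$ | $\dfrac{(1+o(1))\ln n}{\varepsilon}$ |

At the value $n=100$ used in [16], a no-regret mechanism can guarantee 19% of the best fixed price's utility, and no more. The lower bounds for rising costs need only two groups of workers. The last two rows also hold when the ratio is measured against the offline optimum that pays true costs.

Our constructions also give the optimal ratio $(1+o(1))\ln n/\ln\ln n$ for i.i.d. workers whose number is only known to lie between $B$ and $nB$. For procurement, this closes the gap between the bounds of [5] for uncertain horizons.

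## 2. RELATED WORK

**Posted prices under a budget.** Constant approximations are given in [2] for i.i.d. arrivals and in [9] for random order. Regret bounds for i.i.d. costs appear in [16, 3, 11]. None of these guarantees covers rising costs.

**Adversarial inputs.** Logarithmic ratios are known for online knapsack [18] and adversarial bandits with knapsacks [12, 13]. The bottom right entry of our table at $\varepsilon=1$ is essentially the online knapsack bound. Our price ladder, and the sequence of ever cheaper bursts in Theorem 6, adapt that literature.

**Guarantees in both worlds.** The algorithms of [6, 8] have no regret on i.i.d. inputs and ratio $1/\rho$ on adversarial ones, where $\rho$ is the budget per round. This is optimal for general rewards [4]. Here it gives ratio $n$, which we replace by the exact value, about $\sqrt n/2$. Better bounds are known when nonstationarity is limited [10, 14], but in our markets an acceptance probability may fall from one to zero. An expression of the form $2\sqrt\rho-\rho$ also occurs in the impossibility bounds of Fikioris and Tardos [10], for different instances. Trade-offs between stochastic and adversarial guarantees were studied for budgeted allocation in [15].

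**Spending plans and uncertain horizons.** The closest work is by Balseiro, Kroer and Kumar [5]. They consider i.i.d. requests with a horizon known up to a factor $n$, and let a learner follow a prescribed spending plan. They give a plan with ratio $1+\ln n$, a method for optimizing plans, and a lower bound of $\ln n/(e\ln\ln n)$. Following a plan under bandit feedback is studied in [7, 17]. Lemma 1 is a version of that idea, using the primal-dual method of [12, 8], and we prove it for completeness. Our contribution is the choice of plans, their analysis under changing costs, and the matching lower bounds.

## 3. PROBLEM STATEMENT

**The requester and workers.** There are $N$ workers of unit value and a budget $B=N/n$. Both $N$ and $B$ are known. Costs lie in $[1/H,1]$, where $1<H\le n$. The inequality $H\le n$ is the assumption $N\ge B/c_{\min}$ of [16].

**Online arrival of workers.** A *market* is a sequence of distribution functions $F_1,\dots,F_N$, fixed in advance and unknown to the requester. Worker $t$ has cost $c_t\sim F_t$, independently of the others. The market is *i.i.d.* if all $F_t$ are equal. It is *rising* if $F_t(p)$ is nonincreasing in $t$ for every $p$. Point masses are allowed, so rising markets include all ascending cost sequences, and arbitrary markets model the oblivious adversary.

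**Mechanisms.** A *posted-price mechanism* offers worker $t$ a price $p_t$. It observes only whether $c_t\le p_t$, and in that case it hires the worker at price $p_t$. Responding truthfully is a dominant strategy.

Our lower bounds apply to every *online algorithm*. Such an algorithm sees $c_t$, decides irrevocably whether to hire, and pays at least $c_t$ if it does. This class includes posted-price mechanisms and truthful, individually rational bidding mechanisms. Randomization is allowed, and total payments may never exceed $B$. The utility $U$ is the expected number of hires.

**Optimal benchmarks.** Let $W(p)=\sum_tF_t(p)$. As in [16],
$$\text{OPT-FIX}=\max_{p>0}\min\{W(p),B/p\}.$$
If $K=\text{OPT-FIX}/B$, then the maximizing price is at most $1/K$, and
$$1\le K\le H,\qquad W(1/K)\ge KB.\tag{1}$$

OPT-VAR is the expected size of the largest set of workers whose costs sum to at most $B$. It is at least $\text{OPT-FIX}-O(\sqrt N)$. Both benchmarks are at most
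$$\text{OPT}^+=\inf_{p>0}\,\big(W(p)+B/p\big),$$
since at most $B/p$ workers can be paid more than $p$. If $K=\text{OPT}^+/B$, then
$$1\le K\le n,\qquad W(1/\kappa)\ge(K-\kappa)B\quad\text{for all }\kappa>0.\tag{2}$$

**Loss and competitive ratio.** A mechanism has *loss* $\varepsilon\in[0,1]$ if $U\ge(1-\varepsilon)\text{OPT-FIX}-o(B)$ on all i.i.d. markets. For $r\ge1$, it is *$r$-competitive* on a class of markets if $U\ge\text{OPT-FIX}/r-o(B)$ on that class. Ratios against other benchmarks are defined in the same way.

Our upper bounds hold uniformly over markets. Each lower bound uses finitely many fixed patterns of distributions, so it also applies when the $o(B)$ term may depend on the distributions.

## 4. MECHANISMS

### 4.1 Methodology

We separate the decision of when to spend from the task of learning what to offer. Rescale time so that worker $t$ occupies the interval $((t-1)/B,\,t/B]$ of $[0,n]$. A *plan* is a step function $\sigma:[0,n]\to[0,1]$ with $\int_0^n\sigma\le1$. Its value is the intended expenditure per arriving worker.

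### 4.2 BP-PLAN for following a plan

BP-PLAN runs the bandit algorithm Exp3 [1] in short blocks. Between blocks it adjusts a multiplier that penalizes spending.

> **Mechanism 1: BP-PLAN**
>
> **Parameters:** $B$, $N$, a plan $\sigma$.
>
> **Initialize:** Split the workers into $M=\lceil N^{2/5}\rceil$ consecutive blocks $I_j$ whose sizes differ by at most one. Let $\ell$ be the largest size. Let $b_j$ be $B$ times the integral of $\sigma$ over block $j$. Set $D=\lceil N^{1/5}\rceil$ and $\lambda_1=0$.
>
> **For** $j=1,\dots,M$:
> 1. Start a new copy of Exp3 on the prices $0,1/D,\dots,1$.
> 2. For each worker in $I_j$, halt if less than 1 remains in the budget. Otherwise offer the price $p$ chosen by Exp3. Give Exp3 the reward $1-\lambda_jp$ on acceptance and 0 on rejection.
> 3. Let $z_j$ be the amount spent in $I_j$. Let $\lambda_{j+1}$ be the projection of $\lambda_j+\frac{n}{\ell\sqrt M}(z_j-b_j)$ onto $[0,n]$.

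### 4.3 BP-LADDER for arbitrary markets

BP-LADDER lowers its offer as it hires.

> **Mechanism 2: BP-LADDER**
>
> **Parameters:** $B$, $N$, a ratio $r\le\sqrt n$, and $\theta\in(0,1/2]$.
>
> **Initialize:** $L=4+\ln\frac{n}{(\theta r)^2}$ and $J=\frac{4nB}{\theta rL}$.
>
> **For** $j=1,\dots,\lfloor J\rfloor$: offer $\min\left\{\frac2{\theta r},\frac{B}{Lj}\right\}$ to successive workers until one accepts.

It is budget feasible, because its payments total at most
$$\int_0^J\min\left\{\frac2{\theta r},\frac B{Lu}\right\}du=\frac BL\left(1+\ln\frac{8n}{(\theta r)^2}\right)\le B.$$

### 4.4 Performance Analysis

**The value of a plan.** Let $\bar F_x$ be the average of the $F_t$ over the block containing time $x$. Then $\int_0^n\bar F_x(p)\,dx=W(p)/B$. In a rising market, $\bar F_x(p)$ is nonincreasing in $x$. Define
$$g(x,s)=\sup\left\{\mathbb E\,\bar F_x(P)\;:\;\mathbb E\,[P\bar F_x(P)]\le s\right\},$$
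where $P$ ranges over random prices in $[0,1]$. This is the best hiring rate at spending rate $s$. It is concave in $s$, since random prices can be mixed. Mixing the prices $1/\kappa$ and 0 gives
$$g(x,s)\ge\min\{\bar F_x(1/\kappa),\,\kappa s\}\qquad(\kappa\ge1).\tag{3}$$
In particular, $g(x,s)\ge s$ for $s\le1$.

**Lemma 1.** *On every market, BP-PLAN is budget feasible and*
$$U\ge B\int_0^ng(x,\sigma(x))\,dx-O\!\left(nN^{4/5}\sqrt{\ln N}\right).$$
*This remains true if some workers reject every offer.*

The proof is in Appendix A.1.

**No regret.** Define
$$k=\min\{H,\sqrt n\},\qquad \frac1{r_0}=\frac1k+\frac{k-1}n.$$
When $H\ge\sqrt n$, this gives $r_0=n/(2\sqrt n-1)$.

**Theorem 1.** *Let $n\ge4$. BP-PLAN with $\sigma\equiv1/n$ has loss 0 and is $r_0$-competitive on all markets.*

**Rising costs.** To improve the ratio, we set aside several small reserves and spend each at its own speed. One reserve of about $B/r$ protects against a cost increase anywhere in a range of times spanning a factor of almost $r$. The number of reserves is an integer, which produces the staircase.

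**Theorem 2.** *Let $\theta\in(0,1/2]$, $Q=\theta r/4>1$ and $n\ge r^2$. Set*
$$m=\lceil\log_Qn\rceil-2,\qquad\beta=\frac1{(1-\theta)r},\qquad\varepsilon=m\beta,$$
*and suppose that $\varepsilon\le1-\theta$. Then BP-PLAN with*
$$\sigma(x)=\frac{1-\varepsilon}n+\sum_{i=1}^m\frac\beta{Q^i}\,\mathbf 1\{x\le Q^i\}$$
*has loss $\varepsilon$ and is $r$-competitive against $\mathrm{OPT}^+$ on rising markets.*

**Arbitrary costs.** Here cheap workers may appear at any time, so we hedge over price levels instead.

**Theorem 3.** *Let $\theta\in(0,1/2]$ and $n\ge r^2$. Suppose that*
$$\varepsilon=\frac1r\left(5+\ln\frac n{(\theta r)^2}\right)\le1-\theta.$$
*Run BP-LADDER with probability $\varepsilon$, and otherwise run BP-PLAN with $\sigma\equiv1/n$. This mechanism has loss $\varepsilon$ and is $r$-competitive against $\mathrm{OPT}^+$ on all markets.*

The three theorems are proved in Appendix A.2.

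## 5. LOWER BOUNDS

### 5.1 Hard Markets

A *two-group market* consists of i.i.d. workers followed by workers of cost 1. It is rising. Until the second group arrives, an algorithm behaves exactly as it would in the corresponding i.i.d. market.

**Theorem 4.** *Let $1\le r<r_0$. If an online algorithm has loss $\varepsilon$ and is $r$-competitive on two-group markets, then*
$$\varepsilon\ge\frac14\left(\frac1r-\frac1{r_0}\right)^2.$$

Thus any improvement on the ratio in Theorem 1 forces regret linear in $B$ on some i.i.d. market. This limits every no-regret tuning or modification of BP-UCB and BP-DGREEDY.

A larger pool makes the guarantee worse. For fixed $H$, the ratio $r_0$ tends to $H$ as $n\to\infty$, and the ratio $H$ is already achieved by always offering the maximum price.

**Theorem 5.** *Let $H=n$ and $\theta\in(0,1/3)$. If an online algorithm has loss $\varepsilon$ and is $r$-competitive on two-group markets, then*
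$$\varepsilon\ge\frac{1-3\theta}r\left(\left\lfloor\frac{\ln n}{\ln(2r/\theta^2)}\right\rfloor-1\right).$$

**Theorem 6.** *Let $H=n$ and $\theta\in(0,1)$. If an online algorithm has loss $\varepsilon$ and is $r$-competitive on all markets, then*
$$\varepsilon\ge\frac1r\left((1-\theta)\ln\frac{\theta n}{r^2}-4\right).$$

The proofs are in Appendix A.3. The two losses have different causes. Rising costs force the algorithm to spend early on expensive workers, while the general adversary forces it to keep money until too late to use it well.

### 5.2 The Optimal Trade-offs

Assume $H=n$. The next two corollaries hold for posted-price mechanisms and for general online algorithms. The ratio may be measured against OPT-FIX or OPT-VAR.

**Corollary 1.** *Fix a non-integer $\gamma>2$, let $n=r^\gamma$, and let $r\to\infty$. The least loss compatible with ratio $r$ is $(\lfloor\gamma\rfloor-1+o(1))/r$ on rising markets, and $(\gamma-2+o(1))\ln r/r$ on all markets.*

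*Proof.* Fix $\theta$. The logarithmic ratios in Theorems 2 and 5 both tend to $\gamma$, and $\lceil\gamma\rceil-2=\lfloor\gamma\rfloor-1$. The logarithms in Theorems 3 and 6 are both $(\gamma-2)\ln r+O(1)$. The hypotheses of the upper bounds hold for large $r$. Now let $\theta\to0$. ∎

**Corollary 2.** *Fix $\varepsilon\in(0,1]$ and let $n\to\infty$. The best ratio compatible with loss $\varepsilon$ is $(1+o(1))\ln n/(\varepsilon\ln\ln n)$ on rising markets, and $(1+o(1))\ln n/\varepsilon$ on all markets.*

*Proof.* Fix $\theta$. Apply Theorem 2 with $r=\ln n/((1-\theta)^3\varepsilon\ln\ln n)$ and Theorem 3 with $r=\ln n/((1-\theta)^2\varepsilon)$. In both cases the loss is $(1+o(1))(1-\theta)^2\varepsilon$, which is eventually below $\min\{\varepsilon,1-\theta\}$.

For the first lower bound we may assume $r\le\ln n$, and Theorem 5 gives $r\varepsilon\ge(1-3\theta-o(1))\ln n/\ln\ln n$. For the second we may assume $r\le\ln^2n$, and Theorem 6 gives $r\varepsilon\ge(1-\theta-o(1))\ln n$. Let $\theta\to0$. ∎

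**Corollary 3.** *Suppose that costs are i.i.d., but the number of workers is only known to lie in $[B,nB]$. The best ratio against OPT-FIX of the actual pool is $(1+o(1))\ln n/\ln\ln n$, for posted prices and for general online algorithms.*

The proof is in Appendix A.4.

## 6. CONCLUSIONS AND FUTURE WORK

In large markets with $H=n$, insisting on no regret limits a requester to a competitive ratio of about $\sqrt n/2$, even if costs change only once. Giving up any fixed fraction of the i.i.d. utility reduces the ratio to order $\ln n$, and to order $\ln n/\ln\ln n$ if costs only rise. Soliciting bids improves none of these bounds.

Some finer questions remain. At integer values of $\gamma$, Theorems 2 and 5 differ by one step, so we do not know the shape of the transitions in the staircase. We have also not optimized the additive term in Lemma 1. It would be useful to know the smallest i.i.d. regret compatible with ratio $r_0$, and how the mechanisms perform with small budgets.

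## APPENDIX

## A. PROOFS

### A.1 Following a plan

**Proof of Lemma 1.** Budget feasibility follows from the halting rule. Consider a virtual run that ignores this rule. Let $u_j$ and $z_j$ be its hires and spending in block $j$, and let $Z=\sum_jz_j$.

The real run agrees with the virtual run until more than $B-1$ has been spent. Every hire costs at least $1/n$, so the real run hires at least
$$\sum_ju_j-n(Z-B)^+-n$$
workers.

The multipliers perform projected gradient ascent on $[0,n]$, with step size $n/\sqrt M$ and gradients $(z_j-b_j)/\ell\in[-1,1]$. The standard bound [19] gives, on every sample path and for every $\lambda\in[0,n]$,
$$\sum_j(\lambda-\lambda_j)(z_j-b_j)\le n\ell\sqrt M.$$
Take $\lambda=n$ if $Z>B$, and $\lambda=0$ otherwise. Since $\sum_jb_j\le B$, we obtain
$$U\ge\sum_j\mathbb E\,[u_j-\lambda_jz_j+\lambda_jb_j]-n\ell\sqrt M-n.\tag{4}$$

Fix a block $j$ and condition on the history before it. Write $\bar F$ for its average distribution. On any fixed sequence of at most $\ell$ reward vectors in $[0,1]^{D+1}$, Exp3 has expected regret $O(\sqrt{\ell D\ln D})$ [1]. Our rewards lie in an interval of length $n$, and the costs in the block are independent of the history. After rescaling the rewards, this gives
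$$\mathbb E\,[u_j-\lambda_jz_j]\ge|I_j|\max_{p\in\{0,1/D,\dots,1\}}\bar F(p)(1-\lambda_jp)-O\!\left(n\sqrt{\ell D\ln D}\right).$$

The maximum is within $n/D$ of the supremum over all $p\in[0,1]$. Indeed, if $1-\lambda_jp\ge0$, rounding $p$ up loses at most $n/D$. Otherwise price 0 is at least as good as $p$.

Hence every random price $P$ with $\mathbb E[P\bar F(P)]\le b_j/|I_j|$ satisfies
$$\mathbb E\,[u_j-\lambda_jz_j+\lambda_jb_j]\ge|I_j|\,\mathbb E\bar F(P)-\frac{n|I_j|}D-O\!\left(n\sqrt{\ell D\ln D}\right).$$
Take the supremum over $P$. The number $b_j/|I_j|$ is the average of $\sigma$ over the block. By concavity of $g$, the first term is then at least $B\int g(x,\sigma(x))\,dx$, with the integral taken over the block.

Substituting in (4), the total error is
$$O\!\left(n\ell\sqrt M+\frac{nN}D+nM\sqrt{\ell D\ln D}\right)=O\!\left(nN^{4/5}\sqrt{\ln N}\right).$$
We never used $F_t(1)=1$, which proves the last claim. ∎

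### A.2 Upper bounds

From now on we omit additive $o(1)$ terms from inequalities normalized by $B$.

**Lemma 2.** *If $\sigma\ge(1-\varepsilon)/n$ everywhere, then BP-PLAN has loss $\varepsilon$.*

*Proof.* Consider an i.i.d. market with distribution $F$, and let $K=\text{OPT-FIX}/B$. By (1), $F(1/K)\ge K/n$. By (3), $g(x,\sigma(x))\ge(1-\varepsilon)K/n$. Integrate and apply Lemma 1. ∎

**Proof of Theorem 1.** Lemma 2 gives loss 0. In an arbitrary market, let $K=\text{OPT-FIX}/B$ and $f(x)=\bar F_x(1/K)$. By (1), $\int_0^nf\ge K$.

*Case a) $K\le n-1$.* Consider the random price that equals $1/K$ with probability $K/n$, equals 1 with probability $(1-f(x))/n$, and equals 0 otherwise. The first two probabilities sum to at most 1, and the expected payment is exactly $1/n$. Therefore
$$g(x,1/n)\ge\frac{1+(K-1)f(x)}n.$$
Lemma 1 gives
$$\frac U{KB}\ge\frac1K+\frac{K-1}n\ge\frac1{r_0},$$
because the middle expression is minimized over $[1,H]$ at $K=k$.

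*Case b) $K>n-1$.* Now $H>n-1\ge\sqrt n$, so $1/r_0=(2\sqrt n-1)/n$. By (3), $g(x,1/n)\ge f(x)K/n$. Hence $U/(KB)\ge K/n\ge(n-1)/n$. This is at least $1/r_0$ because $n\ge4$. ∎

**Proof of Theorem 2.** We have $m\ge1$ and $Q^{m+1}<n\le Q^{m+2}$. It follows that $\int_0^n\sigma=1$ and $\sigma\le1$, so $\sigma$ is a plan. Lemma 2 gives loss $\varepsilon$.

Consider a rising market and let $K=\text{OPT}^+/B$. If $K\le r$, then $g(x,s)\ge s$ gives $U/B\ge1\ge K/r$.

Suppose that $K>r$. Put $\kappa=(1-\theta)K\ge r/2>1$ and $\psi(x)=\bar F_x(1/\kappa)/\kappa$. The function $\psi$ is nonincreasing and at most $2/r$. By (2), $\int_0^n\psi\ge\theta$. By (3) and Lemma 1,
$$\frac UB\ge\kappa\int_0^n\min\{\psi,\sigma\}.$$
Since $\kappa\beta=K/r$, it suffices to show that this integral is at least $\beta$.

*Case a) For some $i\in\{1,\dots,m\}$, we have $\psi\ge\beta/Q^i$ throughout $(0,Q^i)$.* The plan satisfies the same inequality there, so this interval alone contributes $\beta$.

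*Case b) There is no such $i$.* By monotonicity, $\psi<\beta/Q^i$ on $[Q^i,n]$ for each $i\in\{1,\dots,m\}$. On $[Q^i,Q^{i+1}]$ with $i<m$, this gives $\sigma\ge\beta/Q^{i+1}\ge\psi/Q$. On $[Q^m,n]$ we use $\beta Q\le\theta/2$ to get
$$\sigma\ge\frac\theta n\ge\frac\theta{Q^{m+2}}\ge\frac\beta{Q^{m+1}}\ge\frac\psi Q.$$
Thus $\min\{\psi,\sigma\}\ge\psi/Q$ on $[Q,n]$. Also $\int_0^Q\psi\le2Q/r=\theta/2$. Therefore
$$\int_0^n\min\{\psi,\sigma\}\ge\frac\theta{2Q}=\frac2r\ge\beta.\qquad∎$$

**Proof of Theorem 3.** The loss follows from Lemma 2, applied to the constant plan. Let $K=\text{OPT}^+/B$. The mechanism runs BP-PLAN with probability at least $\theta$.

*Case a) $K\le\theta r$.* BP-PLAN earns at least $B$, so $U/B\ge\theta\ge K/r$.

*Case b) $K\ge4n/(\theta r)$.* Put $\kappa=K/2\in[1,n]$. By (3), $g(x,1/n)\ge\bar F_x(1/\kappa)\,\kappa/n$. By (2), BP-PLAN earns at least $BK^2/(4n)$. Hence $U/B\ge\theta K^2/(4n)\ge K/r$.

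*Case c) $\theta r<K<4n/(\theta r)$.* Put $\kappa=KL/(L+1)\ge\theta r/2$, and note that $\kappa B/L\le J$. Until BP-LADDER has made $\lfloor\kappa B/L\rfloor$ hires, its offer is at least $1/\kappa$. So it either reaches that number or hires every worker of cost at most $1/\kappa$.

By (2), the number of such workers has mean at least $(K-\kappa)B=\kappa B/L$. Its variance is at most $N$. The ladder therefore earns at least $KB/(L+1)-\sqrt N-1$ in expectation. It is run with probability $\varepsilon=(L+1)/r$, so $U/B\ge K/r$. ∎

### A.3 Lower bounds

Counts of workers below are expectations divided by $B$. Rounding group sizes to integers affects only the omitted $o(1)$ terms.

**Proof of Theorem 4.** Put $\Delta=1/r-1/r_0$ and define $K$ by $1/K=1/k+\Delta/2$. Then $1<K<k$. Under the distribution $F$, a worker is *cheap*, with cost $1/k$, with probability $k/n$. Otherwise the worker is *ordinary*, with cost $1/K$.

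In the i.i.d. market with distribution $F$, we have $\text{OPT-FIX}\ge kB$. Let $e$ count the ordinary workers hired in this market. Each of them costs $\Delta/2$ more than a cheap worker. The budget constraint gives
$$1\ge\frac U{kB}+\frac{e\Delta}2\ge1-\varepsilon+\frac{e\Delta}2,$$
so $\varepsilon\ge e\Delta/2$.

Now let the first $KB$ workers have distribution $F$ and the rest have cost 1. The price $1/K$ shows that $\text{OPT-FIX}\ge KB$. On every sample path, the number of hires is at most
$$B+\sum_{t\text{ hired}}(1-c_t).$$
The second group contributes nothing to the sum. The first group contains $Kk/n$ cheap workers, each contributing $1-1/k$ if hired. On the first group the algorithm behaves as in the i.i.d. market, so it hires at most $e$ ordinary workers. Hence
$$\frac Kr\le1+\frac{K(k-1)}n+e.$$
Dividing by $K$ gives $1/r\le1/r_0+\Delta/2+e/K$. Thus $e\ge\Delta/2$, and $\varepsilon\ge\Delta^2/4$. ∎

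**Proof of Theorem 5.** Put $Q=2r/\theta^2$ and $m=\lfloor\log_Qn\rfloor-1$. We may assume $m\ge1$. For $1\le i\le m+1$, define
$$k_i=r\theta^{-i},\qquad q_i=k_i/Q^i.$$
Then $q_1=\theta/2$ and $q_{i+1}\le q_i/2$. Moreover $1\le k_i\le Q^i\le n$.

A worker of *type $i$* has cost $1/k_i$. Let $F$ give probability $q_i$ to each type $i\ge2$. It gives the remaining probability, which is at least $q_1$, to type 1.

Let $X_i$ count the hires of types at most $i$ in the i.i.d. market with distribution $F$, with $X_0=0$. Since $nq_{m+1}\ge k_{m+1}$, this market has $\text{OPT-FIX}\ge k_{m+1}B$. Therefore
$$X_{m+1}\ge(1-\varepsilon)k_{m+1}.\tag{5}$$

For $i\le m$, consider the two-group market that follows $F$ until time $Q^i$. The price $1/k_i$ shows that $\text{OPT-FIX}\ge k_iB$, so the algorithm must hire at least $k_i/r=\theta^{-i}$ workers.

At most $1\le\theta^{1-i}$ of these come from the second group. The number of workers of types above $i$ in the first group is at most $2Q^iq_{i+1}=\theta^{1-i}$. All other hires have type at most $i$, and are made while the algorithm behaves as in the i.i.d. market. Hence
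$$X_i\ge(1-2\theta)\theta^{-i}\qquad(1\le i\le m).\tag{6}$$

Apply the budget constraint in the i.i.d. market and sum by parts:
$$1\ge\sum_{i=1}^{m+1}\frac{X_i-X_{i-1}}{k_i}=\frac{X_{m+1}}{k_{m+1}}+\sum_{i=1}^mX_i\,\frac{\theta^i(1-\theta)}r.$$
Substituting (5) and (6) gives
$$\varepsilon\ge\frac{m(1-2\theta)(1-\theta)}r\ge\frac{m(1-3\theta)}r.\qquad∎$$

**Proof of Theorem 6.** Put $y=\theta n/r^2$ and $T=n/r$. The claim is trivial if $y<4$, so assume $y\ge4$. Let $F$ give cost $\theta$ with probability $1/(\theta n)$, and cost 1 otherwise. The i.i.d. market with distribution $F$ has $\text{OPT-FIX}\ge B/\theta$.

Let $bB$ be the expected budget remaining at time $n-T$ in this market. Before that time the algorithm hires at most $(1-b)/\theta$ workers. Afterwards it hires at most $T/(\theta n)$ workers of cost $\theta$, and at most $b$ of cost 1. Comparing the total with $(1-\varepsilon)/\theta$ gives
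$$\varepsilon\ge(1-\theta)b-\frac1r.\tag{7}$$

We next bound $b$ from below. Put $m=\lfloor\sqrt y\rfloor-1\ge1$ and $k_j=T/(j(j+1))$ for $1\le j\le m$. Then $m(m+1)\le y$, each $k_j$ lies in $[1,n]$, and $\sum_jk_j<T$. *Burst $j$* consists of $k_jB$ workers of cost $1/k_j$.

Market $j$ follows $F$ until time $n-T$. It then presents bursts $m,m-1,\dots,j$, and ends with workers of cost 1. It has $\text{OPT-FIX}\ge k_jB$. Every worker outside the bursts costs at least $\theta$, so at most $1/\theta$ of them are hired. The number $X_j$ of hires in bursts $m,\dots,j$ thus satisfies
$$X_j\ge\frac{k_j}r-\frac1\theta.$$

Markets $j$ and 1 agree until the end of burst $j$, so $X_j$ has the same value in market 1. Put $X_{m+1}=0$. The budget constraint in market 1 gives
$$b\ge\sum_{j=1}^m\frac{X_j-X_{j+1}}{k_j}=\sum_{j=1}^m\frac{2j}TX_j\ge\frac1r\left(\sum_{j=1}^m\frac2{j+1}-\frac{m(m+1)}y\right).$$
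The last sum is at least $2\ln\frac{m+2}2\ge\ln y-\ln4$. Hence $b\ge(\ln y-3)/r$, and (7) completes the proof. ∎

### A.4 An unknown pool size

**Proof of Corollary 3.** For the lower bound, take the distribution $F$ from the proof of Theorem 5. An $r$-competitive algorithm must hire $k_i/r$ workers when the pool ends at time $Q^i$. So (6) holds, and the rest of that proof applies with $\varepsilon=1$. As in Corollary 2, this gives $r\ge(1-o(1))\ln n/\ln\ln n$.

For the upper bound, choose $r=(1+o(1))\ln n/\ln\ln n$ such that $m=\lceil\log_rn\rceil\le r$. Run BP-PLAN for $nB$ workers with the plan
$$\sigma(x)=\sum_{i=0}^{m-1}r^{-i-1}\,\mathbf 1\{x\le r^i\}.$$
In the analysis, treat absent workers as rejecting every offer.

Suppose that the pool has $\tau B$ workers, and choose $i<m$ with $r^i\le\tau\le r^{i+1}$. Let $K=\text{OPT-FIX}/B\ge1$. Then $F(1/K)\ge K/\tau\ge Kr^{-i-1}$. By (3), $g(x,\sigma(x))\ge Kr^{-i-1}$ on $[0,r^i]$, except possibly in the one block where the pool ends. That block contains $o(B)$ workers, so Lemma 1 gives $U/B\ge K/r$. ∎

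## B. REFERENCES

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[2] A. Badanidiyuru, R. Kleinberg, and Y. Singer. Learning on a budget: Posted price mechanisms for online procurement. In *EC*, 2012.

[3] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, 2013.

[4] S. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 2019.

[5] S. Balseiro, C. Kroer, and R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2022.

[6] S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

[7] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. Preprint, 2025.

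[8] M. Castiglioni, A. Celli, and C. Kroer. Online learning with knapsacks: The best of both worlds. In *ICML*, 2022.

[9] A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias. A competitive posted-price mechanism for online budget-feasible auctions. arXiv:2502.18265, 2025.

[10] G. Fikioris and É. Tardos. Approximately stationary bandits with knapsacks. In *COLT*, 2023.

[11] Z. Hu and J. Zhang. Optimal posted-price mechanism in microtask crowdsourcing. In *IJCAI*, pages 228–234, 2017.

[12] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. In *FOCS*, 2019.

[13] T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. In *COLT*, 2020.

[14] S. Liu, J. Jiang, and X. Li. Non-stationary bandits with knapsacks. arXiv:2205.12427, 2022.

[15] V. Mirrokni, S. Oveis Gharan, and M. Zadimoghaddam. Simultaneous approximations for adversarial and stochastic online budgeted allocation. In *SODA*, 2012.

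[16] A. Singla and A. Krause. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*, 2013.

[17] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, and C. Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! Preprint, 2025.

[18] Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. In *WINE*, 2008.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
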